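# Sharp Worst-Case Bounds and a Subquadratic Algorithm for the String Re-writing Kernel with Short Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-gram bijective string re-writing kernel (kb-SRK) compares two pairs of strings of length at most $n$. Bu, Li and Zhu (2012) compute it in $O(kn^2+k\mathfrak C)$ time, where $\mathfrak C$ counts the executions of an inner loop. They prove $\mathfrak C=O(n^3)$ and observe $O(n^2)$ on text. We show that, over unrestricted alphabets and for $k\le n/2$, the worst case of $\mathfrak C$ is $O(n^2)$ exactly when $k$ is bounded and $\Theta(n^3)$ exactly when $k=n^{\Omega(1)}$. When $k/\log n\to\infty$ and $k=n^{o(1)}$, it equals $n^{3-(\gamma+o(1))/\log(k/\log n)}$ with $\gamma=\log(3\sqrt3/4)$; the upper bound here uses a recent theorem of Shao and Sun. We further give an exact algorithm with time complexity $O(n^{1.48})$ for $k=o(\log n/\log\log n)$. For every fixed $k\ge2$, computing the kernel has the same optimal exponent as counting 4-cycles in sparse graphs. For arbitrary $k$, we reduce the worst-case cost from $O(kn^3)$ to $O(n^3)$. Arithmetic operations have unit cost throughout.

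## 1 Introduction

Paraphrase identification and textual entailment both require a classifier whose inputs are pairs of sentences. Bu et al. (2012) introduced kb-SRK for this purpose. Given two re-writings $(s_1,t_1)$ and $(s_2,t_2)$, the kernel takes a weighted count of the wildcard rules of window size $k$ that apply to both.

The central question is how fast this function of four strings can be evaluated. The cost of the existing algorithm is governed by a count $\mathfrak C$. Theorem 1 of Bu et al. states that $\mathfrak C=O(n^3)$, which guarantees $O(kn^3)$ time, while their measurements suggest $O(kn^2)$.

In this paper, we first explain this gap. Let $\mathfrak C(n,k)$ be the maximum of $\mathfrak C$ over all alphabets and all strings of length at most $n$, and let $r=k/\log n$. Logarithms are natural. Table 1 lists our bounds.

| Window size | Bound on $\mathfrak C(n,k)$ |
|---|---|
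| any $k$ | at most $\binom{2k}{k}n^2$ |
| $k\le\log n$ | at least $(3/2)^kn^2/(6k^2)$ |
| $\log n\le k\le n/2$ | $n^{3-\Theta(1/\log 2r)}$ |
| $r\to\infty$ and $k=n^{o(1)}$ | $n^{3-(\gamma+o(1))/\log r}$ |

Table 1: Bounds of Theorem 1, with $\gamma=\log(3\sqrt3/4)\approx0.2616$.

We then go below the empirical running time. For $k=o(\log n/\log\log n)$, and in particular for the constant window sizes used in practice, we compute the kernel in $O(n^{1.48})$ time by counting 4-cycles (Theorem 2). A converse reduction shows that the two problems have the same optimal exponent for every fixed $k\ge2$ (Theorem 3). Finally, $O(n^3)$ operations suffice for every $k$ (Theorem 4). These are asymptotic results, and we make no claim about speed on short sentences.

## 2 Related Work

Bu et al. (2012) defined the string re-writing kernels and later summarized them (Bu et al., 2013). Gleize and Grau (2015) enriched the rules with types in order to use lexical semantic relations. We know of no earlier improvement of the bound $\mathfrak C=O(n^3)$ for general $k$, and of no subquadratic exact algorithm for any $k\ge2$.

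Our analysis relies on the additive energy of subsets of discrete cubes. Kane and Tao (2017) found the optimal energy exponent for the binary cube by induction on the dimension. De Dios Pont et al. (2023) related the exponent for larger cubes to a one-dimensional inequality through tensor powers. Shao (2024) determined the order of its distance from 3, using Gaussians for the lower bound. Long (2026) gave explicit sets attaining that lower bound, and Shao and Sun (2026) proved that its constant is sharp. We use the theorems on cubes as black boxes, and we borrow the induction and the Gaussian example. Our own steps are the reduction from $\mathfrak C$ to an energy, the passage from cubes to vectors with bounded coordinate sum, and the realization of high-energy sets by sliding windows.

Building on Yuster and Zwick (2004), Vassilevska Williams et al. (2015) obtained a subquadratic algorithm for counting 4-cycles by fast matrix multiplication. Dudek and Gawrychowski (2019) proved that the quartet distance between trees is equivalent to this counting problem. Our equivalence is of the same kind.

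## 3 K-gram Bijective String Re-writing Kernel

This section recalls the material we need from Bu et al. (2012). As in their analysis, arithmetic operations have unit cost, and a hash table access costs the length of its key. We assume $n\ge2$ and $1\le k\le n$, and write $[h]=\{0,\dots,h-1\}$.

### 3.1 Definition

Let $\Sigma$ be the alphabet, let $\lambda\in(0,1]$, and put $\mu=\lambda^2$. A rule consists of two patterns of length $k$ and a bijection $\tau:S\to T$ between their wildcard positions, where $S,T\subseteq\{1,\dots,k\}$. A rule matching a given k-gram pair is determined by $\tau$. There is a rule with alignment $\tau$ matching both $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ exactly when

- $\alpha_1$ and $\alpha_2$ agree outside $S$;
- $\beta_1$ and $\beta_2$ agree outside $T$;
- $\alpha_1[i]=\beta_1[\tau(i)]$ and $\alpha_2[i]=\beta_2[\tau(i)]$ for all $i\in S$.

Let $\bar{\mathrm K}_k$ be the sum of $\mu^{|S|}$ over these $\tau$. The kernel $\mathrm K_k((s_1,t_1),(s_2,t_2))$ is the sum of $\bar{\mathrm K}_k$ over all occurrences of k-grams $\alpha_1,\alpha_2,\beta_1,\beta_2$ in $s_1,s_2,t_1,t_2$ respectively.

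### 3.2 Existing Algorithm

A *double* is an element of $\Sigma\times\Sigma$. It is *identical* if its two characters are equal. The *value* of $(\alpha_1,\alpha_2)$ is the matrix $v$ in which $v_{\sigma\sigma'}$ counts the positions $i$ with $(\alpha_1[i],\alpha_2[i])=(\sigma,\sigma')$. Its *key* is the off-diagonal part of $v$.

Let $v$ and $v'$ be the values of $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$. The three conditions say that $\tau$ joins equal doubles and covers all non-identical ones. Hence $\bar{\mathrm K}_k=0$ if the keys differ. If both keys equal $y$, then

$$\bar{\mathrm K}_k=w(y)\prod_{\sigma\in\Sigma}f(v_{\sigma\sigma},v'_{\sigma\sigma}),\tag{1}$$

where

$$w(y)=\prod_{\sigma\ne\sigma'}y_{\sigma\sigma'}!\,\mu^{y_{\sigma\sigma'}},\qquad f(a,b)=\sum_{i\ge0}\binom ai\binom bi\,i!\,\mu^i .$$

Let $V_s$ and $V_t$ be the sets of values arising from $(s_1,s_2)$ and $(t_1,t_2)$. Algorithm 2 of Bu et al. builds these sets, with frequencies, in $O(kn^2)$ time. It then evaluates Eq. (1) exactly

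$$\mathfrak C=\bigl|\{(v,v')\in V_s\times V_t:\ v\text{ and }v'\text{ have the same key}\}\bigr|$$

times, at a cost of $O(k)$ each.

## 4 Time Complexity of the Existing Algorithm

### 4.1 Transformation of Problem

The *energy* of a finitely supported function $F:\mathbb Z^d\to[0,\infty)$ is

$$E(F)=\sum_{x_1+x_4=x_2+x_3}F(x_1)F(x_2)F(x_3)F(x_4).$$

The quantity $\|F\|_U=E(F)^{1/4}$ is the $L^4$ norm of the Fourier transform of $F$. It therefore satisfies the triangle inequality, and Hölder's inequality gives

$$\sum_{x_1+x_4=x_2+x_3}\ \prod_{i=1}^4F_i(x_i)\le\prod_{i=1}^4\|F_i\|_U.\tag{2}$$

For a set $A$, we write $E(A)=E(1_A)\le|A|^3$. Energy is multiplicative under Cartesian and tensor products, and $E([h])=(2h^3+h)/3$.

Let $\pi(\alpha)\in\mathbb N^\Sigma$ be the vector of character counts of a k-gram $\alpha$. For a string $u$, let $\nu_u(x)$ be the number of occurrences in $u$ of k-grams with $\pi(\alpha)=x$. Then $\sum_x\nu_u(x)\le n$, and $\nu_u$ is supported on vectors with coordinate sum $|x|=k$.

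**Lemma 1.** *$\mathfrak C\le\max_u E(\sqrt{\nu_u})$, where $u$ ranges over $s_1,s_2,t_1,t_2$.*

*Proof.* Take a pair $(v,v')$ counted by $\mathfrak C$. Let $x_1,x_2$ be the vectors of row and column sums of $v$, and let $x_3,x_4$ be those of $v'$. These are the count vectors of the four k-grams. The diagonal cancels in $x_1-x_2$ and in $x_3-x_4$, so equality of keys gives $x_1-x_2=x_3-x_4$.

Fix $x_1,\dots,x_4$. Then $v$ determines $v'$, because the off-diagonal entries are shared and $x_3$ fixes the diagonal. Likewise $v'$ determines $v$. The number of pairs with these sums is thus at most

$$\min\{\nu_{s_1}(x_1)\nu_{s_2}(x_2),\ \nu_{t_1}(x_3)\nu_{t_2}(x_4)\}\le\sqrt{\nu_{s_1}(x_1)\nu_{s_2}(x_2)\nu_{t_1}(x_3)\nu_{t_2}(x_4)}.$$

Sum over $x_1,\dots,x_4$ and apply Eq. (2). ∎

### 4.2 Upper Bounds

Our first bound is the standard fourth-moment estimate for homogeneous polynomials. A multiset of size $2k$ has at most $\binom{2k}k$ sub-multisets of size $k$. For $F=\sqrt{\nu_u}$, the Cauchy–Schwarz inequality therefore gives

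$$E(F)=\sum_z\Bigl(\sum_{x+x'=z}F(x)F(x')\Bigr)^2\le\binom{2k}k\Bigl(\sum_xF(x)^2\Bigr)^2\le\binom{2k}kn^2.\tag{3}$$

For longer windows we use three known facts. For $m\ge2$, let $\theta_m\in[2,3]$ be the least number such that $E(A)\le|A|^{\theta_m}$ for all $d$ and all $A\subseteq[m]^d$.

- **(F1)** If $F:\mathbb Z\to[0,\infty)$ is supported on $m$ consecutive integers, then $\|F\|_U\le\|F\|_{\ell^{p}}$ for $p=4/\theta_m$ (de Dios Pont et al., 2023, Proposition 21; Shao, 2024, Proposition 2.1).
- **(F2)** $\theta_m\le3-c_0/\log m$ for all $m\ge2$ and an absolute constant $c_0>0$ (Shao, 2024, Theorem 1.1).
- **(F3)** $\theta_m=3-(\gamma+o(1))/\log m$ as $m\to\infty$ (Shao and Sun, 2026, Corollary 1.1).

Fact (F3) comes from a preprint and is needed only for the upper bound in Theorem 1(c).

Count vectors lie in the cube $[k+1]^\Sigma$, but this observation alone gives no polynomial saving when $k$ is of order $\log n$. The next lemma allows a smaller cube, at a price that depends only on the coordinate sum.

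**Lemma 2.** *Let $m\ge1$ be an integer and $p=4/\theta_{2m}$. Every finitely supported $F:\mathbb N^d\to[0,\infty)$ satisfies*

$$\|F\|_U^p\le\sum_x16^{|x|/m}F(x)^p.$$

*Proof.* First let $d=1$ and $F\ne0$. Let $a_b$ be the $\ell^p$ norm of $F$ on $[bm,(b+1)m)$. Scale $F$ so that $\sum_{b\ge0}16^ba_b^p=1$. It suffices to prove $E(F)\le1$.

Put $\delta=\sum_{b\ge1}16^ba_b^p\le1$. As $p\le2$, for $b\ge1$ we have

$$a_b\le(\delta16^{-b})^{1/p}\le\sqrt\delta\,4^{-b}.$$

Let $G,H_1,H_2$ be the restrictions of $F$ to $[0,2m)$, $[m,\infty)$ and $[2m,\infty)$. By (F1) and the triangle inequality,

$$E(G)\le(a_0^p+a_1^p)^{4/p}\le1-\frac{15\delta}{16},\qquad\|H_1\|_U\le\frac{\sqrt\delta}3,\qquad\|H_2\|_U\le\frac{\sqrt\delta}{12}.$$

In particular $\|F\|_U\le\|G\|_U+\|H_2\|_U\le13/12$.

If a solution of $x_1+x_4=x_2+x_3$ in $\mathbb N$ has an entry at least $2m$, then the other side of the equation has an entry at least $m$. There are eight choices for the places of these two entries. Eq. (2) now yields

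$$E(F)\le E(G)+8\|H_2\|_U\|H_1\|_U\|F\|_U^2\le1-\frac{15\delta}{16}+\frac{8}{36}\Bigl(\frac{13}{12}\Bigr)^2\delta\le1.$$

For $d>1$, put $\tilde F(j)=\|F(j,\cdot)\|_U$. Applying Eq. (2) for each choice of the four first coordinates gives $E(F)\le E(\tilde F)$. Apply the one-dimensional case to $\tilde F$, and the induction hypothesis to each $F(j,\cdot)$. ∎

Since $\nu_u$ is integer-valued and $p\le2$, we have $\sum_x\nu_u(x)^{p/2}\le n$. Lemmas 1 and 2 thus give $\mathfrak C(n,k)\le(16^{k/m}n)^{\theta_{2m}}$. As $3\log16<9$, it follows that for all $k$ and $m$,

$$\log_n\mathfrak C(n,k)\le\theta_{2m}+9r/m.\tag{4}$$

### 4.3 Lower Bounds

We begin with short windows.

**Lemma 3.** *If $1\le j\le k$ and $k2^{j-1}\le n$, then $\mathfrak C(n,k)\ge(3/2)^jn^2/(6k^2)$.*

*Proof.* Put $L=\lfloor n/(k2^{j-1})\rfloor\ge n/(k2^j)$. Give the $k$ positions disjoint alphabets, with $L$ characters for position 1, two for each of positions $2,\dots,j$, and one for each remaining position. Let all four strings be the concatenation of the resulting $L2^{j-1}$ k-grams.

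A pair of these k-grams is determined by its value. Two such pairs have equal keys if, at every position, their doubles are equal or both identical. This can happen in at least $L^2$ ways at position 1, and in $2+4=6$ ways at each binary position. Hence $\mathfrak C\ge L^26^{j-1}$. ∎

For long windows we must also use the k-grams obtained by sliding.

**Example 1.** Let all four strings be $1^k0^k$, so that $n=2k$. The key of $(1^{k-a}0^a,\,1^{k-a'}0^{a'})$ records only $a'-a$, whereas its value determines both $a$ and $a'$. Thus $\mathfrak C=E([k+1])\ge n^3/12$.

The following construction interleaves this example with further tracks that encode a given set.

**Lemma 4.** *Let $D,q\ge0$ and $h\ge1$ be integers with $5(D+q+1)h\le k$. Suppose that $A\subseteq[h]^D$ satisfies $|A|\le n/(2k)\le|A|h^q$. Then*

$$\mathfrak C(n,k)\ge\Bigl(\frac23\Bigr)^{q+1}\Bigl(\frac h{4k}\Bigr)^3\frac{E(A)}{|A|^3}\,n^3.$$

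*Proof.* Choose integers $h_1,\dots,h_q$ between 1 and $h$ so that $B=A\times[h_1]\times\dots\times[h_q]$ has size between $n/(4k)$ and $n/(2k)$. This is achieved by taking each $h_i$ in turn as large as possible, since at most one step rounds down.

Put $d=D+q+1$. A *block* is a string of length $2k$ with positions numbered from 0. For $i\in[d]$, call position $jd+i$ *cell $j$ of track $i$*. Track $i$ uses its own two characters $0_i$ and $1_i$. For $x=(x_1,\dots,x_{d-1})\in B$, define two blocks by listing the cells that hold ones:

- In $X(x)$, they are $[0,h)$ on track 0 and $[2h,2h+x_i)$ on track $i\ge1$.
- In $Y(x)$, they are $[0,h)$ on track 0 and $[h,4h+x_i)$ on track $i\ge1$.

Let $s_1=t_1$ be the concatenation of all $X(x)$, and let $s_2=t_2$ be that of all $Y(x)$. Their lengths are at most $n$.

For $a,a'\in[h]$, compare the k-gram starting at position $ad$ of $X(x)$ with the one starting at position $a'd$ of $Y(x')$. Both lie inside their blocks. Their tracks are aligned, and each contains at least $\lfloor k/d\rfloor\ge5h$ cells of every track. Number these cells from the start of the k-gram.

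On track 0, the ones occupy $[0,h-a)$ and $[0,h-a')$. This part of the key depends only on $a'-a$. On track $i\ge1$, they occupy the nested intervals

$$[2h-a,\,2h-a+x_i)\subseteq[h,3h)\subseteq[h-a',\,4h-a'+x'_i)\subseteq[0,5h).$$

The only non-identical double on this track is therefore $(0_i,1_i)$, and it occurs $3h+x'_i-x_i$ times.

Consequently the key depends only on $(a',x')-(a,x)$. The value determines the number of ones on every track of both k-grams, and hence determines $(a,x)$ and $(a',x')$. It follows that

$$\mathfrak C\ge E([h]\times B)\ge(2/3)^{q+1}h^3|B|^3E(A)/|A|^3,$$

and $|B|\ge n/(4k)$ completes the proof. ∎

For the sharp constant we take $A$ from the Gaussian example of Shao (2024). We include a proof because we also need to control $|A|$.

**Lemma 5.** *Fix $\varepsilon>0$. For all sufficiently large $h$ and $D$, some $A\subseteq[h]^D$ satisfies $E(A)\ge e^{-(\gamma+\varepsilon)D}|A|^3$ and $|A|\ge h^De^{-O_\varepsilon(D)}$.*

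*Proof.* For $\varphi(x)=e^{-x^2}$ we have $\int(\varphi*\varphi)^2=\pi^{3/2}/2$ and $(\int\varphi^{4/3})^3=(3\pi/4)^{3/2}$. The ratio of these numbers is $e^{-\gamma}$. Choose $L$ so that the ratio exceeds $e^{-\gamma-\varepsilon/2}$ when $\varphi$ is truncated to $[-L,L]$. Put $G(j)=\varphi(L(2j/h-1))$ for $j\in[h]$. Convergence of Riemann sums gives $E(G)\ge e^{-\gamma-\varepsilon/2}(\sum G^{4/3})^3$ for large $h$.

On $[h]^D$, the function $F=G^{\otimes D}$ takes values in $[e^{-L^2D},1]$. So at most $J=L^2D+1$ of the sets $A_i=\{x:e^{-i-1}<F(x)\le e^{-i}\}$, $i\in\mathbb N$, are nonempty. Since $F\le\sum_ie^{-i}1_{A_i}$, the triangle inequality provides an $i$ with

$$e^{-4i}E(A_i)\ge J^{-4}E(F)\ge J^{-4}e^{-(\gamma+\varepsilon/2)D}\Bigl(\sum F^{4/3}\Bigr)^3.$$

Substituting $\sum F^{4/3}\ge e^{-4(i+1)/3}|A_i|$ proves the first claim for large $D$. Substituting $\sum F^{4/3}\ge h^De^{-4L^2D/3}$ and using $E(A_i)\le|A_i|^3$ proves the second. ∎

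### 4.4 The Worst Case

**Theorem 1.** *Let $r=k/\log n$ and $\gamma=\log(3\sqrt3/4)$.*

*(a) For all $k$, $\mathfrak C(n,k)\le\binom{2k}kn^2$. If $k\le\log n$, then $\mathfrak C(n,k)\ge(3/2)^kn^2/(6k^2)$.*

*(b) There are absolute constants $c_1,c_2>0$ such that, for $\log n\le k\le n/2$,*

$$n^{3-c_2/\log 2r}\le\mathfrak C(n,k)\le n^{3-c_1/\log 2r}.$$

*(c) If $r\to\infty$ and $k=n^{o(1)}$, then $\mathfrak C(n,k)=n^{3-(\gamma+o(1))/\log r}$.*

*Proof.* Part (a) follows from Lemma 1 with Eq. (3), and from Lemma 3 with $j=k$, since $k2^{k-1}\le e^k$.

For the upper bound in (b), take $m=\lceil Rr^2\rceil$ with a large absolute constant $R$. Then $9r/m\le9/\sqrt{Rm}\le c_0/(2\log2m)$, and $\log2m=O(\log2r)$. The bound follows from Eq. (4) and (F2). For the upper bound in (c), take $m=\lceil r\log^2r\rceil$ and use (F3).

We turn to the lower bounds. If $r$ is below an absolute constant, the lower bound in (b) follows from $\mathfrak C(n,k)\ge1$ by enlarging $c_2$. Assume therefore that $r$ is large, and put

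$$\Delta=\frac{\log n}{\log r}\ge1,\qquad h=\Bigl\lfloor\frac k{15\Delta}\Bigr\rfloor=\Bigl\lfloor\frac{r\log r}{15}\Bigr\rfloor.$$

Then $h\ge r$ and $h/(4k)\ge1/(120\Delta)$. The first hypothesis of Lemma 4 holds whenever $D+q+1\le3\Delta$.

For (b), take $D=0$, let $A$ be a single point, and let $q=\lceil\Delta\rceil$. Since $h^q\ge n$, Lemma 4 gives

$$\mathfrak C(n,k)\ge(2/3)^{3\Delta}(120\Delta)^{-3}n^3=e^{-O(\Delta)}n^3.$$

This is the claim, because $e^{\Delta}=n^{1/\log r}$.

In (c) we have $\Delta\to\infty$ and $\log h\sim\log r$. Hence $D=\lfloor\log_h(n/2k)\rfloor$ equals $(1+o(1))\Delta$. Fix $\varepsilon>0$ and take $A$ from Lemma 5. Then

$$1\le\frac n{2k|A|}\le he^{O_\varepsilon(D)},$$

so we may choose $q=O_\varepsilon(1+D/\log h)=o(\Delta)$. Lemma 4 gives $\mathfrak C(n,k)\ge e^{-(\gamma+\varepsilon+o(1))\Delta}n^3$. As $\varepsilon$ is arbitrary, (c) follows. ∎

**Corollary 1.** *Let $k=k(n)\le n/2$. Then $\mathfrak C(n,k)$ is*

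- *$O(n^2)$ if and only if $k=O(1)$;*
- *$n^{2+o(1)}$ if and only if $k=o(\log n)$;*
- *at most $n^{3-\Omega(1)}$ if and only if $k=O(\log n)$;*
- *$\Theta(n^3)$ if and only if $k=n^{\Omega(1)}$.*

*Proof.* Two observations are needed besides Theorem 1(a,b). For $k\le\log n$, Eq. (4) and (F2) with a large constant $m$ give $\mathfrak C(n,k)\le n^{3-\Omega(1)}$. For $k\ge\log n$ and large $n$, we have $\mathfrak C(n,k)\ge n^{2.4}$. This follows from Lemma 3 with $j=\lfloor\log n\rfloor$ when $k\le\log^2n$, and from Theorem 1(b) otherwise. ∎

## 5 Faster Algorithms for Computing Kernel

### 5.1 Short Windows

The existing algorithm spends quadratic time just listing pairs of k-grams. We avoid this step by summing over alignments first.

Fix $\tau:S\to T$. For $j=1,2$, define two matrices indexed by strings:

- $P_j[u,z]$ counts the occurrences of k-grams in $s_j$ that read $u$ on $S$ and $z$ outside $S$.
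- $Q_j[u,z']$ counts the occurrences of k-grams $\beta$ in $t_j$ that satisfy $(\beta[\tau(i)])_{i\in S}=u$ and read $z'$ outside $T$.

Each matrix has at most $n$ nonzero entries, each at most $n$. The three conditions of Sec. 3.1 give

$$\mathrm K_k=\sum_\tau\mu^{|S|}\sum_{u_1,u_2,z,z'}P_1[u_1,z]\,P_2[u_2,z]\,Q_2[u_2,z']\,Q_1[u_1,z'].\tag{5}$$

Regard $u_1,z,u_2,z'$ as vertices in four disjoint classes. The four matrices then define four classes of weighted edges, and the inner sum is a weighted count of 4-cycles. Alg. 1 removes the weights by binary expansion.

```
Algorithm 1: Computing K_k by counting 4-cycles
Input:  string pairs (s1,t1) and (s2,t2), window size k
Output: K_k((s1,t1),(s2,t2))
1 result = 0
2 for each bijection τ: S → T with S,T ⊆ {1,...,k} do
3     build the sparse matrices P1, P2, Q2, Q1
4     for each (i1,i2,i3,i4) in {0,...,⌊log2 n⌋}^4 do
5         form the graph G whose j-th edge class consists of the
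          entries of the j-th matrix with binary digit ij equal to 1
6         Z = number of 4-cycles of G meeting all four edge classes
7         result += μ^|S| · 2^(i1+i2+i3+i4) · Z
8 return result
```

We use the following result of Vassilevska Williams et al. (2015); see also Dudek and Gawrychowski (2019). The 4-cycles of a simple graph with $M$ edges can be counted in $O(M^\kappa)$ time for every $\kappa>(4\omega-1)/(2\omega+1)$, where $\omega<2.373$ is the exponent of matrix multiplication. In particular, $\kappa=1.479$ is admissible.

**Theorem 2.** *If 4-cycles in simple graphs with $M$ edges can be counted in $O(M^\kappa)$ time, where $\kappa\ge1$, then $\mathrm K_k$ can be computed in $O((k+1)^{k+1}n^\kappa\log^4n)$ time. In particular, $O(n^{1.48})$ time suffices when $k=o(\log n/\log\log n)$.*

*Proof.* A 4-cycle meeting all four edge classes has one vertex in each vertex class. Such cycles are exactly the nonzero terms of the inner sum in Eq. (5) once the matrices are replaced by their selected digits. Multilinearity shows that Alg. 1 returns $\mathrm K_k$.

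By inclusion–exclusion, $Z$ is a signed sum of the numbers of 4-cycles in the 16 graphs obtained by keeping a subset of the edge classes. These graphs are simple and have at most $4n$ edges. Line 3 takes $O(kn)$ time, and there are at most $(k+1)^k$ alignments. This proves the first bound. The second follows because $(k+1)^{k+1}=n^{o(1)}$ in the stated range. ∎

With the recently announced bound $\omega\le9/4$ (OpenAI, 2026), the exponent 1.48 can be replaced by any number above $16/11$.

### 5.2 Limits of Improvement

Four lists of k-grams can be encoded as four strings. We concatenate each list, placing after every k-gram a separator that is private to that string. A k-gram containing a separator creates a non-identical double that cannot occur in the other key, so it contributes zero. Thus $\mathrm K_k$ sums over the listed k-grams only.

**Theorem 3.** *Let $k\ge2$ and $\lambda\in(0,1]$. The 4-cycles of a simple graph with $M$ edges can be counted with one evaluation of $\mathrm K_k$ on strings of length $2(k+1)M$ and $O(kM)$ further time. Hence, for fixed $k\ge2$ and unrestricted alphabets, the two problems have the same infimum of achievable exponents.*

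*Proof.* Introduce characters $a_u,b_u,c_u,d_u$ for each vertex $u$, and two padding characters $\diamond$ and $\circ$. For every ordered pair $(u,v)$ of adjacent vertices, put

$$a_uc_v\diamond^{k-2},\qquad b_uc_v\diamond^{k-2},\qquad a_ud_v\circ^{k-2},\qquad b_ud_v\circ^{k-2}$$

in the lists for $s_1,s_2,t_1,t_2$ respectively.

Choose entries $(u_1,v_1),\dots,(u_4,v_4)$ from the four lists. The keys agree exactly when $v_1=v_2$, $v_3=v_4$, $u_1=u_3$ and $u_2=u_4$. In that case the key is a single double, and no identical double occurs on both sides. Eq. (1) then gives $\bar{\mathrm K}_k=\mu$.

Therefore $\mathrm K_k/\mu$ is the number of closed walks of length four. This number equals $8Z+2\sum_u\deg(u)^2-2M$, where $Z$ is the number of 4-cycles. The last assertion follows together with Theorem 2. ∎

There is also a conditional obstacle to widening the range of $k$. The Orthogonal Vectors problem asks whether two lists of $N$ Boolean vectors contain an orthogonal pair, one vector from each list.

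**Proposition 1.** *Fix $\lambda$ and $0<\varepsilon<1$. Suppose that for every constant $c$, $\mathrm K_k$ can be computed in $O(n^{2-\varepsilon})$ time when $k\le c\log n/\log\log n$. Then for every constant $c'$, Orthogonal Vectors in dimension $c'\log N$ can be solved in $N^{2-\varepsilon+o(1)}$ time.*

*Proof.* Pad the vectors with zeros and cut them into $k=O(\log N/\log\log N)$ pieces of $\ell=\lfloor\frac14\log_2\log N\rfloor$ bits. Encode a piece $u$ as $a_u$ in the first list and as $b_u$ in the second. With separators, this gives strings $s_1,s_2$ of length $(k+1)N$ whose doubles are all non-identical.

There are at most $4^\ell\le\sqrt{\log N}$ doubles $(a_u,b_v)$ with $u\cdot v=0$. They form at most $(k+1)^{\sqrt{\log N}}=N^{o(1)}$ multisets of size $k$. For each multiset, choose k-grams $t_1,t_2$ having it as their value. By Eq. (1), the kernel is positive exactly when some pair of encoded vectors has this value. So an orthogonal pair exists exactly when one of these kernels is positive. ∎

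The conclusion would refute the logarithmic-dimension Orthogonal Vectors Hypothesis. That hypothesis is unproved, and the Strong Exponential Time Hypothesis, from which it is usually derived, has been reported false (see Bringmann and Gorbachev, 2026). None of our theorems depends on either.

### 5.3 Arbitrary Windows

For long windows we can share work between successive evaluations of Eq. (1).

**Theorem 4.** *For every $k\le n$, $\mathrm K_k$ can be computed with $O(n^3)$ operations, with a constant independent of $k$.*

*Proof.* Let $\beta_i$ be the k-gram at position $i$ of $t_1$. In $O(kn^2)$ time, compute $V_s$ with its frequencies $c_s[v]$, and give all keys integer names. In the same time, tabulate the nonzero numbers $n(y,i)$ of k-gram occurrences in $t_2$ that form key $y$ with $\beta_i$.

Put $\rho(y)_\sigma=\sum_{\sigma'\ne\sigma}y_{\sigma\sigma'}$. Every pair counted by $n(y,i)$ has a value with diagonal $\pi(\beta_i)-\rho(y)$. Set $f(a,b)=1$ for $b<0$, which affects only terms with $n(y,i)=0$. Writing $y$ for the key of $v$, Eq. (1) gives

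$$\mathrm K_k=\sum_{v\in V_s}c_s[v]\,w(y)\sum_in(y,i)\prod_\sigma f\bigl(v_{\sigma\sigma},\ \pi(\beta_i)_\sigma-\rho(y)_\sigma\bigr).$$

The table of $f(a,b)$ for $0\le a,b\le k$ is filled in $O(k^2)$ time from $f(a,0)=f(0,b)=1$ and

$$f(a,b)=f(a-1,b)+\mu b\,f(a-1,b-1).$$

Fix $v$. We compute $w(y)$, $\rho(y)$ and the product for the first $i$ in $O(k)$ time, since only characters with $v_{\sigma\sigma}>0$ affect the product. Moving from $i$ to $i+1$ changes at most two coordinates of $\pi(\beta_i)$, and hence at most two factors. All factors are at least 1, so the product is updated by at most two divisions and two multiplications. Each of the at most $n^2$ values thus costs $O(k+n)=O(n)$. ∎

## 6 Conclusion

We have replaced the cubic bound for the kb-SRK algorithm by upper and lower bounds that depend on the window size. The quadratic behavior seen on text is guaranteed for every fixed $k$, but over unrestricted alphabets it does not hold uniformly in $k$. The kernel itself is cheaper than that algorithm. It can be computed in $O(n^{1.48})$ time for $k=o(\log n/\log\log n)$, and for fixed $k\ge2$ its optimal exponent is that of counting 4-cycles. We leave open the exact exponential rate in Theorem 1(a), and whether $O(n^{3-\varepsilon})$ operations suffice for all $k$.

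## References

Bringmann, K. and Gorbachev, E. 2026. *Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations*. arXiv:2612.27091.

Bu, F., Li, H. and Zhu, X. 2012. *String re-writing kernel*. Proceedings of ACL, pp. 449–458.

Bu, F., Li, H. and Zhu, X. 2013. *An introduction to string re-writing kernel*. Proceedings of IJCAI.

de Dios Pont, J., Greenfeld, R., Ivanisvili, P. and Madrid, J. 2023. *Additive energies on discrete cubes*. Discrete Analysis, Paper No. 13.

Dudek, B. and Gawrychowski, P. 2019. *Computing quartet distance is equivalent to counting 4-cycles*. Proceedings of STOC. arXiv:1811.06244.

Gleize, M. and Grau, B. 2015. *A unified kernel approach for learning typed sentence rewritings*. Proceedings of ACL-IJCNLP, pp. 939–949.

Kane, D. and Tao, T. 2017. *A bound on partitioning clusters*. Electronic Journal of Combinatorics 24(2), Paper No. 2.31.

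Long, X. 2026. *Lattice balls with large additive energy in discrete cubes*. arXiv:2608.16444.

OpenAI. 2026. *An upper bound of 9/4 for the matrix multiplication exponent*. Preprint, github.com/openai/math.

Shao, X. 2024. *Additive energies of subsets of discrete cubes*. arXiv:2407.06944.

Shao, X. and Sun, Y.-C. 2026. *Higher additive energies on discrete cubes*. arXiv:2610.07490.

Vassilevska Williams, V., Wang, J.R., Williams, R. and Yu, H. 2015. *Finding four-node subgraphs in triangle time*. Proceedings of SODA.

Yuster, R. and Zwick, U. 2004. *Detecting short directed cycles using rectangular matrix multiplication and dynamic programming*. Proceedings of SODA.
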